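# A short direct proof of the scalarization theorem for convex–concave distributionally robust multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** La Torre and Rocca characterized the properly and the weakly efficient solutions of a distributionally robust multiobjective problem as minimizers of weighted sums taken at worst-case distributions. We give a self-contained proof in which one least-squares argument produces the weights and the distributions together, for both kinds of efficiency. No separation, scalarization or minimax theorem is invoked. The feasible set is convex and the ambiguity sets are convex and compact. The criteria are convex in the decision, and concave and upper semicontinuous in the distribution. The original statement leaves the semicontinuity implicit, and we show that it cannot be dropped.

**Keywords** Distributional robustness · Multiobjective optimization · Proper efficiency · Scalarization · Risk measures

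## 1 Introduction

Decisions under uncertainty are often judged by several criteria at once; Ben Abdelaziz (2012) and Gutjahr and Pichler (2016) survey the resulting models. In portfolio selection, among other settings, the underlying probability law is itself uncertain. One response is to evaluate each criterion at its least favourable distribution. This approach was analysed by Shapiro and Kleywegt (2002) for one criterion and by La Torre and Rocca (2024) for several. Kuroiwa and Lee (2012) studied scalarization in the analogous model with uncertain parameters.

The main result of La Torre and Rocca (2024), their Theorem 5.1, concerns criteria that are convex in the decision and concave in the distribution, over a compact convex ambiguity set. It says that a decision is properly (weakly) efficient exactly when it minimizes a positively (nonnegatively and nontrivially) weighted sum of the criteria, each taken at one of its worst-case distributions. Their proof has two stages. The weights come from the scalarization theorem of Geoffrion (1968), or from its counterpart for weak efficiency (Luc, 1989). The distributions then come from the minimax theorem of Fan (1953).

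This paper replaces all three cited theorems by one short argument. We regard the weights and the distributions as a single unknown and minimize the sum of its squared violations at finitely many decisions. If the minimum were positive, efficiency tested at one average of those decisions would show how to lower it. Proper and weak efficiency differ only in a lower bound on the weights. We assume upper semicontinuity in the distribution, which the original appeal to Fan's theorem also requires.

Minimizing squared violations is an old device. It occurs in Brown and von Neumann (1950) and in the proof of the minimax theorem by Nikaidô (1959), recently simplified by Calder (2025). Our descent step is the one used in the nearest-point method of Gilbert (1966), and the reduction to finitely many points is standard in minimax theory (Fan, 1953). What we contribute is an arrangement in which one use of these ideas proves the entire theorem.

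Section 2 lists some models covered by the result. Sections 3 and 4 fix the assumptions and the notions of efficiency, and Sect. 5 contains the theorem and its proof. Sections 6 and 7 draw consequences for optimality conditions and risk measures. Section 8 compares the proof with earlier ones, and Sect. 9 concludes.

## 2 Motivating examples

Let $\Omega$ be a compact metric space, and give the probability measures on $\Omega$ the topology of weak convergence. Let $\phi(x,\omega)$ be a loss that is continuous in $\omega$. Each criterion below is convex in $x$, and concave and continuous in $\mu$.

- *Expected loss:* $z(x,\mu)=\mathbb E_\mu[\phi(x,\cdot)]$, with $\phi$ convex in $x$.
- *Variance:* $z(x,\mu)=\mathbb E_\mu[\phi(x,\cdot)^2]-(\mathbb E_\mu[\phi(x,\cdot)])^2$, with $\phi$ affine in $x$.

On a finite $\Omega$, coherent risk measures are worst-case expected losses (Artzner et al., 1999). The components of a vector of such measures may have different ambiguity sets, so we allow one set for each criterion.

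## 3 Mathematical preliminaries

Let $X\subseteq\mathbb R^n$ be nonempty and convex. For $i=1,\dots,p$, let $\mathcal A_i$ be a nonempty convex set of probability measures, compact in a given topology. We consider functions $z_i:X\times\mathcal A_i\to\mathbb R$ satisfying

**(H)** $z_i(\cdot,\mu)$ is convex for each $\mu\in\mathcal A_i$, and $z_i(x,\cdot)$ is concave and upper semicontinuous for each $x\in X$.

By compactness we may define the worst-case values and the nonempty sets of worst-case distributions

$$
Z_i(x)=\max_{\mu\in\mathcal A_i}z_i(x,\mu),\qquad \bar{\mathcal A}_i(x)=\{\mu\in\mathcal A_i: z_i(x,\mu)=Z_i(x)\}.
$$

The robust problem is

$$
\min_{x\in X}\ Z(x)=(Z_1(x),\dots,Z_p(x)).\tag{DRMP}
$$

La Torre and Rocca (2024) treat the case where $X$ is compact and all the $\mathcal A_i$ coincide. Our index $i$ stands for their pair $(j,s)$.

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, componentwise for vectors. We use two elementary facts about a real-valued upper semicontinuous function $f$. Its product with a nonnegative continuous function is upper semicontinuous. The function $(f^-)^2$ is lower semicontinuous, because $a\mapsto(a^-)^2$ is continuous and nonincreasing.

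## 4 Multiobjective optimization

Consider the minimization of a map $J:X\to\mathbb R^p$, and fix $\bar x\in X$. The improvement, total gain and total loss on moving from $\bar x$ to $x$ are

$$
d(x)=J(\bar x)-J(x),\qquad G(x)=\|d(x)^+\|_1,\qquad L(x)=\|d(x)^-\|_1 .
$$

The point $\bar x$ is *weakly efficient* if no $d(x)$ has all its components positive. It is *efficient* if no $d(x)$ lies in $\mathbb R^p_+\setminus\{0\}$.

La Torre and Rocca define proper efficiency by cones and quote Geoffrion's theorem in their proof, so we cover both definitions.

- *Cone sense:* there is a cone $C$ with $\mathbb R^p_+\setminus\{0\}\subseteq\operatorname{int}C$ such that no $d(x)$ lies in $C\setminus\{0\}$.
- *Geoffrion's sense:* $\bar x$ is efficient, and there is $M>0$ such that, whenever $d_i(x)>0$, some $j$ satisfies $d_j(x)<0$ and $d_i(x)\le M|d_j(x)|$.

These definitions are known to agree (Henig, 1982; see also Weidner, 2017). Both say that gains are bounded by a multiple of losses.

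**Lemma 4.1** *In either sense, $\bar x$ is properly efficient if and only if there is $\varepsilon\in(0,1]$ such that*

$$
\varepsilon\,G(x)\le L(x),\qquad\forall x\in X.\tag{1}
$$

*Proof* *Cone sense.* The unit simplex is a compact subset of $\operatorname{int}C$. Hence, for some $\varepsilon\in(0,1]$, the cone $C$ contains all vectors at $\ell^1$-distance less than $\varepsilon$ from the simplex. If $L(x)<\varepsilon G(x)$, then $d(x)/G(x)$ is at distance less than $\varepsilon$ from the point $d(x)^+/G(x)$ of the simplex. Thus $d(x)\in C\setminus\{0\}$, which is excluded. Conversely, given (1), take $C=\{0\}\cup\{u:\|u^-\|_1<\varepsilon\|u^+\|_1\}$.

*Geoffrion's sense.* The definition gives $G\le pM L$. Conversely, (1) implies efficiency. If $d_i(x)>0$, it also shows that the smallest component $d_j(x)$ is negative and that $d_i(x)\le L(x)/\varepsilon\le(p/\varepsilon)|d_j(x)|$. □

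## 5 Main results

The following statement contains Theorem 5.1 of La Torre and Rocca (2024).

**Theorem 5.1** *Let $X$ be convex, let each $\mathcal A_i$ be nonempty, convex and compact, and assume (H). For $\bar x\in X$, $\bar\lambda\in\mathbb R^p$ and $\bar\mu_i\in\mathcal A_i$, consider the condition*

$$
\sum_{i=1}^p\bar\lambda_i z_i(\bar x,\bar\mu_i)\le\sum_{i=1}^p\bar\lambda_i z_i(x,\bar\mu_i),\qquad\forall x\in X.\tag{2}
$$

*(i) $\bar x$ is properly efficient for (DRMP) if and only if (2) holds for some $\bar\lambda_i>0$ and $\bar\mu_i\in\bar{\mathcal A}_i(\bar x)$, $i=1,\dots,p$.*

*(ii) $\bar x$ is weakly efficient for (DRMP) if and only if (2) holds for some $\bar\lambda_i\ge0$, not all zero, and some $\bar\mu_i\in\mathcal A_i$ with $\bar\mu_i\in\bar{\mathcal A}_i(\bar x)$ whenever $\bar\lambda_i>0$.*

*(iii) For fixed $\bar\mu_1,\dots,\bar\mu_p$, condition (2) holds with some weights as in (i), respectively (ii), if and only if $\bar x$ is properly, respectively weakly, efficient for the minimization of $(z_1(x,\bar\mu_1),\dots,z_p(x,\bar\mu_p))$ over $X$.*

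*Proof* We use the notation of Sect. 4 with $J=Z$ and prove (i) and (ii) together.

*Sufficiency.* The left side of (2) equals $\bar\lambda\cdot Z(\bar x)$, and the right side is at most $\bar\lambda\cdot Z(x)$. So $\bar\lambda\cdot d(x)\le0$ for every $x$. This gives weak efficiency, and also $(\min_i\bar\lambda_i)\,G\le(\max_i\bar\lambda_i)\,L$. If all the weights are positive, Lemma 4.1 gives proper efficiency.

*Necessity.* The point $\bar x$ is weakly efficient and satisfies (1), with $\varepsilon\in(0,1]$ in case (i) and with $\varepsilon=0$ in case (ii). On the compact set

$$
K=\Big\{\lambda\in[\varepsilon,1]^p:\sum_i\lambda_i\ge1\Big\}\times\mathcal A_1\times\dots\times\mathcal A_p
$$

define, for $k=(\lambda,\mu_1,\dots,\mu_p)$ and $x\in X$,

$$
g(x,k)=\sum_{i}\lambda_i\big(z_i(x,\mu_i)-Z_i(\bar x)\big).
$$

This function is convex in $x$ and upper semicontinuous in $k$. It has two further properties.

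**(a)** *For every $y\in X$ there is $k'\in K$ with $g(y,k')\ge0$.* Take $\mu_i'\in\bar{\mathcal A}_i(y)$. Put $\lambda'_i=\varepsilon$ if $d_i(y)>0$, and $\lambda'_i=1$ otherwise. By weak efficiency some $\lambda'_i$ equals $1$, so $k'\in K$. Moreover $g(y,k')=L(y)-\varepsilon G(y)\ge0$.

**(b)** *For $k,k'\in K$ and $0<t<1$ there is $k^t\in K$ with $g(\cdot,k^t)\ge(1-t)g(\cdot,k)+t\,g(\cdot,k')$.* Take

$$
\lambda^t=(1-t)\lambda+t\lambda',\qquad \mu_i^t=\frac{(1-t)\lambda_i\mu_i+t\lambda_i'\mu_i'}{\lambda_i^t},
$$

with $\mu_i^t=\mu_i$ if $\lambda_i^t=0$. The inequality holds term by term, by concavity of $z_i(x,\cdot)$.

We claim that some $\bar k\in K$ satisfies $g(x,\bar k)\ge0$ for all $x\in X$. If not, the open sets $\{k:g(x,k)<0\}$ cover $K$, and finitely many of them, given by $x_1,\dots,x_N$, already do so. The function

$$
\Phi(k)=\sum_{l=1}^N\big(g(x_l,k)^-\big)^2
$$

is then positive and lower semicontinuous on $K$. Let $k$ minimize it, and put

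$$
w_l=g(x_l,k)^-,\qquad y=\frac{\sum_l w_lx_l}{\sum_l w_l}\in X .
$$

Choose $k'$ for this $y$ by (a), and put $v_l=g(x_l,k')$. Convexity gives $w\cdot v\ge(\sum_l w_l)\,g(y,k')\ge0$. By (b), $g(x_l,k^t)\ge tv_l-(1-t)w_l$. Therefore, for small $t>0$,

$$
\Phi(k^t)\le\|tv-(1-t)w\|_2^2\le t^2\|v\|_2^2+(1-t)^2\|w\|_2^2<\|w\|_2^2=\Phi(k).\tag{3}
$$

This contradicts the choice of $k$ and proves the claim.

Write $\bar k=(\bar\lambda,\bar\mu_1,\dots,\bar\mu_p)$, so that $\bar\lambda\ne0$ and $\bar\lambda_i\ge\varepsilon$ for all $i$. Every term of $g(\bar x,\bar k)$ is nonpositive and their sum is nonnegative, so every term is zero. Hence $\bar\mu_i\in\bar{\mathcal A}_i(\bar x)$ whenever $\bar\lambda_i>0$, and the inequality $g(x,\bar k)\ge0=g(\bar x,\bar k)$ is (2).

Finally, (iii) is (i) and (ii) for the ambiguity sets $\mathcal A_i=\{\bar\mu_i\}$. □

**Remark 5.1** In (ii), a distribution with weight zero can be replaced by any element of $\bar{\mathcal A}_i(\bar x)$, so all the $\bar\mu_i$ may be taken to be worst-case distributions. The requirement $\bar\lambda\neq0$ is tacit in the original statement; without it, (2) holds at every point.

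**Remark 5.2** La Torre and Rocca assume a "suitable topology" and attainment of the maxima. We read this as upper semicontinuity in $\mu$, the hypothesis under which Fan's theorem supplies their maximizing distributions. Attainment alone is not enough. Take $p=1$, $X=[0,1]$ and $\mathcal A_1=\{\mu_s=(1-s)\delta_0+s\delta_1:0\le s\le1\}$, and set

$$
z_1(x,\mu_s)=2xs-s^2\quad(s>0),\qquad z_1(x,\mu_0)=-x .
$$

This function is affine in $x$. It is concave in $s$, since it is obtained from a concave function by lowering an endpoint value. The maximum $Z_1(x)=x^2$ is attained at $s=x$. The point $\bar x=0$ minimizes $Z_1$, and $\bar{\mathcal A}_1(0)=\{\mu_0\}$. Yet $0$ does not minimize $z_1(\cdot,\mu_0)$, so both (i) and (ii) fail.

**Remark 5.3** The proof also gives the best possible bound on the spread of the weights. Under the assumptions of Theorem 5.1, inequality (1) holds for $J=Z$ and a given $\varepsilon\in(0,1]$ if and only if the weights in (i) can be chosen with $\min_i\bar\lambda_i\ge\varepsilon\max_i\bar\lambda_i$.

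## 6 Optimality conditions

The first-order conditions of La Torre and Rocca (2024, Theorem 6.1) follow in the usual way. Let $\partial_1$ denote the subdifferential in $x$, and let $N_X(\bar x)=\{v:\langle v,x-\bar x\rangle\le0\ \ \forall x\in X\}$.

**Corollary 6.1** *In addition to the assumptions of Theorem 5.1, suppose that every $z_i(\cdot,\mu)$ is finite and convex on an open convex set containing $X$. Then Theorem 5.1 remains true with (2) replaced by*

$$
0\in\sum_{i=1}^p\bar\lambda_i\,\partial_1z_i(\bar x,\bar\mu_i)+N_X(\bar x).\tag{4}
$$

*Proof* Condition (2) says that $0$ is a subgradient at $\bar x$ of the weighted sum plus the indicator function of $X$. For finitely many proper convex functions on $\mathbb R^n$ whose domains have a common relative interior point, the subdifferential of the sum is the sum of the subdifferentials (Rockafellar, 1970, Theorem 23.8). Any relative interior point of $X$ is such a point here, so (2) and (4) are equivalent. □

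## 7 Applications

Let $\Omega$ be finite and let $X$ be a convex set of portfolios. For $i=1,\dots,p$, let $\psi_i(x,\omega)$ be a payoff that is concave in $x$, and let $\mathcal P_i$ be a nonempty closed convex set of probability vectors on $\Omega$. Consider the risks

$$
\mathcal R_i(x)=\max_{P\in\mathcal P_i}\mathbb E_P[-\psi_i(x,\cdot)].
$$

**Proposition 7.1** *A portfolio $\bar x$ is weakly efficient for $(\mathcal R_1,\dots,\mathcal R_p)$ if and only if it minimizes $\sum_i\lambda_i\mathbb E_{\bar P_i}[-\psi_i(x,\cdot)]$ over $X$ for some nonzero $\lambda\in\mathbb R^p_+$ and some $\bar P_i\in\mathcal P_i$ attaining $\mathcal R_i(\bar x)$. It is properly efficient if and only if this holds with all $\lambda_i>0$.*

*Proof* Apply Theorem 5.1 and Remark 5.1 with $\mathcal A_i=\mathcal P_i$ and $z_i(x,P)=\mathbb E_P[-\psi_i(x,\cdot)]$. □

The first assertion corresponds to Proposition 7.1 of La Torre and Rocca (2024).

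## 8 Discussion

Theorem 5.1 includes two classical results. For singleton ambiguity sets it is the convex scalarization theorem, in both its proper and its weak form. For $p=1$ and a bilinear criterion on two simplices, it gives von Neumann's minimax theorem. A complete proof therefore has to account for both.

The shortest earlier route that we know treats them separately. Geoffrion's proof applies a theorem of the alternative once for each criterion and adds the resulting multipliers, and weak efficiency takes its own separation argument. Fan's theorem must then be proved, for instance by the brief separation argument of Borwein and Zhuang (1986). The elementary proof of Calder (2025) avoids separation, but it integrates over both strategy sets. It assumes a continuous function and compact finite-dimensional sets with nonempty interior, so it does not cover general ambiguity sets.

The proof in Sect. 5 removes the first stage. Lemma 4.1 turns proper efficiency into a lower bound on the weights. Property (b), which is the familiar concavity of a perspective function, lets the weights and the distributions move together. Estimate (3), a minimax argument of the classical least-squares kind, is then needed only once. It involves a finite sum and requires no integration or differentiation. The proof uses neither compactness of $X$, nor continuity in $x$, nor convexity of the set $Z(X)+\mathbb R^p_+$.

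## 9 Conclusion

For convex–concave criteria that are upper semicontinuous on compact convex ambiguity sets, the scalarization theorem of La Torre and Rocca follows from compactness, Jensen's inequality and the expansion of one square. The same argument covers proper and weak efficiency and identifies the smallest possible spread of the weights.
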